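# Linear stochastic fluid networks with exponential jobs: hidden convexity and sharp thresholds for rare-event simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the probability that all nodes of a linear stochastic fluid network exceed given levels can be estimated at a cost polynomial in the size of the network. Jobs are exponentially distributed and arrive in $m$ independent streams. The routing is arbitrary, but not modulated.

For stationary networks we allow hyperexponential interarrival times, which covers Poisson and on-off Markov-modulated streams. If all rates in these distributions are at least the largest drain rate, we prove that the joint tail probability is log-concave in the levels. The probabilities of joint overflow at, and before, a given time can then be estimated with relative error $\varepsilon$. The cost is polynomial in $1/\varepsilon$, the numbers of nodes and streams, the numerical parameters, and the logarithm of the fixed-time probability. Below this threshold log-concavity fails and the fixed-time problem is NP-hard.

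For initially empty networks with Poisson streams the computational threshold lies at $(1+o(1))\log m$ expected arrivals per stream, provided that the horizon and drain rates are bounded and the size is polynomial in $m$. If the nodes may overflow at different times, the problem is NP-hard even above this threshold.

## 1 Introduction

A *linear stochastic fluid network* [11] consists of $L$ buffers. Work enters in random batches, each buffer drains in proportion to its content, and fixed fractions of the outflow are passed on to other buffers. The vector of contents $Y(t)$ is a multivariate shot-noise process. For Poisson input its transform is explicit, but its joint tail is not.

Boxma, Cahen, Koops and Mandjes [2] use exponential twisting to estimate
$$p(a):=\mathbb P(Y(t)\ge a),$$
where vector inequalities are componentwise. With arrival rates and levels multiplied by $n$, their estimator needs of the order $n^{d/2}$ runs, where $d\le L$ is the number of binding nodes. Under slow Markov modulation they obtain a subexponential bound. They leave open the estimation of
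$$p^{\rm hit}(a):=\mathbb P\big(\exists s\in[0,t]:Y(s)\ge a\big),\qquad p^{\rm sep}(a):=\mathbb P\big(\forall \ell\ \exists s_\ell\in[0,t]:Y_\ell(s_\ell)\ge a_\ell\big).$$

These guarantees concern a fixed network. Already for $L$ independent copies of one node, the number of runs is exponential in $L$. In this paper we ask whether such growth can be avoided.

For Gaussian input one would integrate a log-concave density over a convex set, which takes polynomial time [6, 14]. Shot noise appears to have no such structure: the arrival epochs enter nonlinearly, and the input in a short interval has a large atom at zero. We show that for exponential jobs there is nevertheless a change of variables that makes the problem convex.

Our networks are fed by $m$ independent streams. A job of stream $i$ adds $Bw_i$ to the contents, with $B$ standard exponential and $w_i\in\mathbb R_+^L$ fixed. The drain rates and routing are constant, and $r$ is the largest drain rate. The *size* $N$ of an instance bounds $L$, $m$, the numerical parameters and $\log(1/p(a))$; see Section 3.1. A *polynomial scheme* attains relative error $\varepsilon$ at a cost polynomial in $N$ and $1/\varepsilon$. The results are as follows.

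- **Initially empty networks.** Let the streams be Poisson with rates $\lambda_i$. Then $p$ and $p^{\rm hit}$ have polynomial schemes if, for some $\beta>1$,
$$\min_i\lambda_it\ \ge\ \log(2m)+\frac{2\beta rt+26\log N}{\log\beta}.\tag{1}$$
If $rt$ is bounded and $N$ is polynomial in $m$, the right-hand side can be made $(1+o(1))\log m$. At $(1-\delta)\log m$, approximating $p$ is NP-hard (Theorems 1 and 3).

- **Stationary networks.** Let the streams be renewal processes with hyperexponential interarrival times, and let $\gamma_i$ be the smallest rate in the mixture of stream $i$. If
$$\min_i\gamma_i\ \ge\ r,\tag{2}$$
then the joint tail of $Y$ at finitely many epochs is log-concave, and $p$ and $p^{\rm hit}$ have polynomial schemes. Condition (2) involves neither the size nor the topology of the network. For any fixed rational parameters that violate it, log-concavity fails and approximating $p$ is NP-hard (Theorems 2 and 3).

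- **Overflow at different times.** For initially empty networks, approximating $p^{\rm sep}$ is NP-hard even under (1) (Theorem 4).

The main step is to represent the input, in slotted time, as the solution of a linear program whose right-hand side has an exponential density. A single solution is optimal for all nodes at once. Joint overflow then means that the right-hand side lies in a convex polyhedron.

The closest earlier work concerns one node. Chernick, Daley and Littlejohn [4] showed that the exponential autoregressive process of Gaver and Lewis [7] is the time reversal of the minification process of Tavares [17]. This is the simplest instance of our representation (Example 1). Our construction for renewal streams is the soft local time construction of Popov and Teixeira [15]; what we add is its optimality property, which yields the convexity. The construction for empty networks uses a greatest-element argument in the spirit of [5].

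We also rely on Prékopa's theorem [16], on log-concave integration [6, 12, 14], and on the Karp–Luby method for unions [10]. Our first reduction exploits the hardness of minimizing concave powers, cf. [8]. For large deviations and importance sampling in related models of fixed dimension we refer to [1, 3, 9].

Section 2 develops the representation for a single stream. Section 3 treats initially empty networks without modulation, and Section 4 stationary networks with modulated streams. The hardness results are in Section 5, and Section 6 concludes. Appendix A bounds the discretization error.

## 2 Single stream, slotted time

### 2.1 Preliminaries

Write $\Sigma(y):=\sum_jy_j$. We call a random vector $z\in\mathbb R_+^I$, with $I$ finite, *marked* if, given its support, its nonzero entries are independent standard exponentials.

For $\theta\ge1$, the density of $\theta z$ with respect to the law of $z$ at a point $x$ is at most $e^{(1-1/\theta)\Sigma(x)}$. Hence, for every Borel set $E$,
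$$\mathbb P\big(\theta z\in E,\ \Sigma(z)\le M\big)\le e^{(\theta-1)M}\,\mathbb P(z\in E).\tag{3}$$

Let $A$ be a square matrix with unit column sums, and define the convex cone
$$K:=\{y:\ y\ge Az'\text{ for some }z'\ge0\}.$$
We say that $z$ is *representable on* $\mathscr C\subset\mathbb R_+^I$ if, for some such $A$, there is a map $\zeta:K\to\mathbb R_+^I$ with the following two properties.

**(R1)** For all $y\in K$ we have $A\zeta(y)\le y$, and
$$\langle\phi,\zeta(y)\rangle=\max\{\langle\phi,z'\rangle:\ z'\ge0,\ Az'\le y\}\qquad\text{for all }\phi\in\mathscr C.$$

**(R2)** If $y$ has density $c\,e^{-\Sigma(y)}$ on $K$, with $c$ the normalizing constant, then $\zeta(y)$ is distributed as $z$.

The essential point in (R1) is that the maximizer does not depend on $\phi$.

### 2.2 Renewal arrivals

Consider a strictly increasing Markov chain on $\{0,\dots,J+1\}$ that starts in $0$ and stops in $J+1$. Its transition probabilities are $q_{jk}>0$ for $j<k$. Let $z=(z_0,\dots,z_J)$ be the marked vector supported on the visited states. We assume that, for some $\rho_j>0$,
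$$q_{j-1,k}\le\rho_j\,q_{jk},\qquad1\le j<k\le J+1,\tag{4}$$
and we put $\mathscr C:=\{\phi\ge0:\ \phi_{j-1}\ge\rho_j\phi_j\text{ for }1\le j\le J\}$.

Take $(Az)_k:=\sum_{j<k}q_{jk}z_j$ for $k=1,\dots,J+1$. Then $K$ is the nonnegative orthant and $c=1$. Define $\zeta=\zeta(y)$ greedily:
$$\zeta_j:=\min_{k>j}\frac1{q_{jk}}\Big(y_k-\sum_{i<j}q_{ik}\zeta_i\Big),\qquad j=0,\dots,J.\tag{5}$$
The residuals in brackets remain nonnegative, so $\zeta\ge0$ and $A\zeta\le y$.

Put $s_0:=0$, and let $s_{h+1}$ be a minimizing $k$ in step $j=s_h$, until $s_{H+1}=J+1$. After step $s_h$, constraint $s_{h+1}$ is tight. Consequently $\zeta_j=0$ for $s_h<j<s_{h+1}$.

Property (R2) follows from an exponential race, as in [15, Prop. 4.3]. Suppose that in step $j=s_h$ the residuals with index $k>j$ are independent standard exponentials, given the past. Since $\sum_kq_{jk}=1$, the minimum in (5) is standard exponential. Independently of its value, it is attained at $k$ with probability $q_{jk}$. By the memoryless property the other residuals are again independent standard exponentials, and the induction continues.

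For (R1) we construct a dual solution. Fix $\phi\in\mathscr C$, write $s=s_H$ and $k=s_{H+1}$, and put
$$\psi_H:=\phi_s/q_{sk}\ge0,\qquad\phi'_j:=\phi_j-\psi_Hq_{jk}\quad(0\le j<k).$$
By (4), $\phi'_{j-1}\ge\rho_j\phi'_j$ for $1\le j<k$. As $\phi'_s=0$, it follows that $\phi'_j\le0$ for $s\le j<k$, and $\phi'_j\ge0$ for $j<s$.

We can therefore repeat the step with $(\phi'_0,\dots,\phi'_{s-1})$ and the pair $(s_{H-1},s_H)$, and so on. This produces $\psi_0,\dots,\psi_H\ge0$ such that
$$\phi_j\le\sum_{h:\,s_{h+1}>j}\psi_h\,q_{j,s_{h+1}}\qquad(0\le j\le J),$$
with equality for $j\in\{s_0,\dots,s_H\}$. Every feasible $z'$ thus satisfies $\langle\phi,z'\rangle\le\sum_h\psi_hy_{s_{h+1}}$, with equality for $z'=\zeta$. This proves the following.

**Proposition 1.** *Under (4), $z$ is representable on $\mathscr C$, with $\zeta$ given by (5).*

**Example 1.** Let each of the slots $1,\dots,J$ be empty with probability $\rho$, independently. Then $X_j:=\sum_{i\le j}\rho^{j-i}z_i$ is a stationary node whose arrival rate equals its drain rate, observed on a grid. The representation reads
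$$X_J=y_{J+1},\qquad X_j=\min\{X_{j+1}/\rho,\ y_{j+1}/(1-\rho)\},$$
which is the time reversal found in [4]. In particular, each $X_j$ is a concave function of $y$.

### 2.3 Independent slots, no initial job

Proposition 1 needs a job in slot $0$, which an initially empty network does not have. We now replace this job by the condition that at least one slot in a large set is occupied.

Let $\pi:I\to I$ be a map with exactly one cycle $C$, and let $\rho_j\in(0,1)$. Let $z$ be the marked vector whose entries vanish independently with probabilities $\rho_j$, *conditioned on not vanishing identically on $C$*. Put
$$\rho_C:=\prod_{j\in C}\rho_j,\qquad\mathscr C:=\{\phi\ge0:\ \phi_{\pi(j)}\ge\rho_j\phi_j\text{ for all }j\}.$$

Define the matrix $D$ by
$$(Dx)_j:=\sum_{l:\,\pi(l)=j}\frac{x_l}{1-\rho_l}-\frac{\rho_jx_j}{1-\rho_j}.$$
Its column sums are $1$. If $U\subset I$ does not contain all of $C$, the submatrix $D_{UU}$ is triangular in a suitable order. The full matrix is block triangular with one cyclic block. Therefore, with $c:=\prod_{j\notin C}\rho_j$,
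$$|\det D_{UU}|=\prod_{j\in U}\frac{\rho_j}{1-\rho_j},\qquad|\det D|=\frac{c\,(1-\rho_C)}{\prod_{j\in I}(1-\rho_j)}.\tag{6}$$
We take $A:=D^{-1}$, which also has unit column sums.

The condition $Dx\ge0$ can be written as $x\le g(x)$, where
$$g_j(x):=\frac{1-\rho_j}{\rho_j}\sum_{l:\,\pi(l)=j}\frac{x_l}{1-\rho_l}$$
is nondecreasing in $x$. For $y\in K$, the set $\{x\le y:Dx\ge0\}$ is nonempty, closed, and stable under componentwise maxima. It thus has a greatest element $x(y)$. By maximality, $x(y)=\min\{y,g(x(y))\}$.

Put $\zeta(y):=Dx(y)$. For $\phi\in\mathscr C$,
$$\langle\phi,Dx\rangle=\sum_l\frac{\phi_{\pi(l)}-\rho_l\phi_l}{1-\rho_l}\,x_l$$
is nondecreasing in $x$. This proves (R1).

To prove (R2), define for each $S\subset I$ that meets $C$ the cone
$$K_S:=\{Az'+\sigma:\ z'\ge0\text{ vanishes off }S,\ \ \sigma\ge0\text{ vanishes on }S\}\subset K.$$

These cones cover $K$. To see this, take $y\in K$ and $S:=\{j:x_j(y)=y_j\}$. Off $S$ we have $x_j(y)=g_j(x(y))$, so $\zeta_j(y)=0$. The vector $v_j:=(1-\rho_j)1_{\{j\in C\}}$ satisfies $Dv=v$. If $S$ did not meet $C$, we could add a small multiple of $v$ to $x(y)$, contradicting maximality. Hence $y\in K_S$.

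Conversely, let $y=Az'+\sigma\in K_S$ and $x:=Az'$. Then $x=y$ on $S$, and $x=g(x)$ off $S$. Consider the iteration
$$x^{(0)}:=y,\qquad x^{(k+1)}:=\min\{y,g(x^{(k)})\}.\tag{7}$$
All iterates satisfy $x\le x(y)\le x^{(k)}\le y$, so they agree with $x$ on $S$. If $j\notin S$ and $x^{(k)}$ agrees with $x$ on $\pi^{-1}(j)$, then $x^{(k+1)}_j=x_j$. Since $I\setminus S$ contains no cycle, we obtain $x^{(|I|)}=x$. Thus $x(y)=x$ and $\zeta(y)=z'$. In particular, the cones $K_S$ have disjoint interiors.

On $K_S$ we have $\Sigma(y)=\Sigma(z')+\Sigma(\sigma)$. The map $(z',\sigma)\mapsto y=A(z'+D\sigma)$ has Jacobian $|\det D_{UU}|/|\det D|$, where $U=I\setminus S$. By (6), the measure $c\,e^{-\Sigma(y)}dy$ gives $K_S$ the mass
$$\frac1{1-\rho_C}\prod_{j\in S}(1-\rho_j)\prod_{j\notin S}\rho_j,$$
which is the probability that $z$ has support $S$. Within $K_S$, the entries $\zeta_j(y)$, $j\in S$, are independent standard exponentials. This proves (R2).

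**Proposition 2.** *The vector $z$ is representable on $\mathscr C$. A point $y$ lies in $K$ if and only if the iterate $x^{(|I|)}$ of (7) satisfies $Dx^{(|I|)}\ge0$, in which case $\zeta(y)=Dx^{(|I|)}$.*

For later use, Cramer's rule applied to $D\,{\rm diag}(1-\rho_j)$ shows that the entries of $A$ are at most $2^{|I|}/(c(1-\rho_C))$ in absolute value.

### 2.4 Tail probabilities as integrals over polyhedra

Let $z\in\mathbb R_+^\nu$ be a concatenation of independent vectors of the two types above. It is representable on the product of their cones, with $A$ block diagonal. Let $\Phi$ be a matrix whose rows lie in this product. By (R1), for $y\in K$ we have $\Phi\zeta(y)\ge a$ if and only if $y$ belongs to the convex polyhedron
$$K(a):=\{y:\ Az'\le y\text{ and }\Phi z'\ge a\text{ for some }z'\ge0\}.$$
Hence, by (R2),
$$\mathbb P(\Phi z\ge a)=c\int_{K(a)}e^{-\Sigma(y)}\,dy.\tag{8}$$
The set $\{(y,a):y\in K(a)\}$ is convex, and marginals of log-concave functions are log-concave [16]. So (8) is log-concave in $a$.

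To evaluate (8) we use the following result ([14]; see also [12, Thms. 1.6–1.8]). Let $f$ be an integrable log-concave function on $\mathbb R^\nu$, given by an evaluation oracle. Suppose we know $y_0,\varrho_0,\varrho_1$ such that, under the law proportional to $f$:

- the level set of probability $1/8$ contains the ball of radius $\varrho_0$ around $y_0$;
- $\mathbb E\|y-y_0\|^2\le\varrho_1^2$.

Then one can estimate $\int f$ with relative error $\varepsilon$ (with probability at least $3/4$), and sample from this law within total variation distance $\varepsilon$. The cost is polynomial in $\nu$, $1/\varepsilon$ and $\log(\varrho_1/\varrho_0)$.

We check these requirements for $f=e^{-\Sigma}1_{K(a)}$, given a lower bound $p_0>0$ on (8). The oracle is provided by (5) and (7).

The minimum of $\Sigma$ on $K(a)$ is $h_0:=\min\{\Sigma(z'):z'\ge0,\ \Phi z'\ge a\}$. By Markov's inequality, $\mathbf 1/p_0$ is feasible for this linear program. The ellipsoid method yields a feasible $z^\star$ with $\Sigma(z^\star)\le h_0+1/16$.

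The set $K(a)$ is stable under adding nonnegative vectors, so its sections $\{\Sigma=h\}$ have nondecreasing area. Under $f$, the variable $\Sigma(y)-h_0$ therefore stochastically dominates a standard exponential. The level set of probability $1/8$ thus contains $K(a)\cap\{\Sigma\le h_0+1/8\}$. We can take $\varrho_0=1/(32\nu)$ and $y_0=Az^\star+\varrho_0\mathbf 1$.

Finally, $\|y\|_1\le\|A\|\,\Sigma(y)$ on $K$, where $\|A\|$ is the largest absolute column sum. Unconditionally $\Sigma(y)$ is Erlang with $\nu$ phases, so its second moment under $f$ is at most $\nu(\nu+1)/p_0$. Hence we can take $\log\varrho_1=O(\log(2\nu\|A\|/p_0))$. We arrive at the following result.

**Proposition 3.** *In the setting above, $\mathbb P(\Phi z\ge a)$ is log-concave in $a$. If it is at least $p_0$, it can be estimated with relative error $\varepsilon$, and $z$ can be sampled given $\Phi z\ge a$ within total variation distance $\varepsilon$. The cost is polynomial in the dimensions of $\Phi$, $\log\|A\|$, $\log(1/p_0)$ and $1/\varepsilon$.*

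## 3 Multi-node systems, no modulation

### 3.1 Preliminaries

The matrix $R$ has the drain rates $r_\ell>0$ on its diagonal, nonpositive entries elsewhere, and nonnegative row sums. Put $r:=\max_\ell r_\ell$. With $T_{ik}$ the arrival epochs of stream $i$ and $B_{ik}$ independent standard exponentials, the content is the row vector
$$Y(s)=\sum_{i=1}^m\sum_kB_{ik}\,\phi_i(s-T_{ik}),\qquad\phi_i(u):=w_ie^{-Ru}\,1_{\{u\ge0\}};$$
see [11]. The levels satisfy $a\ge0$ and $a\ne0$.

Each instance comes with a *size*: an integer $N\ge2$ that is an upper bound on

- $L$, $m$, $t$, $1/t$, $r$, the arrival rates and the numbers $\Sigma(w_i)$;
- $1/a_\ell$ for every $\ell$ with $a_\ell>0$;
- $\log(1/p(a))$.

A *polynomial scheme* returns an estimate with relative error at most $\varepsilon$, with probability at least $3/4$, at a cost polynomial in $N$ and $1/\varepsilon$. Taking medians raises the confidence level. Cost is measured in arithmetic operations on real numbers, evaluations of elementary functions, and uniform random draws.

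The matrix $\Pi:=I-R/r$ is substochastic, and for $u\ge0$
$$\phi_i(u)=e^{-ru}\sum_{k\ge0}\frac{(ru)^k}{k!}\,w_i\Pi^k.\tag{9}$$
Every component $\phi_{i\ell}$ is therefore at most $N$, and is $N^2$-Lipschitz on $[0,\infty)$. Moreover,
$$\phi_i(u+v)\ge e^{-rv}\phi_i(u)\qquad(u\in\mathbb R,\ v\ge0).\tag{10}$$

In the rest of this section the network is empty at time $0$, stream $i$ is Poisson with rate $\lambda_i$, and (1) holds.

### 3.2 Tail probabilities, convex representation

Let $\Delta:=t/J$. For $j=1,\dots,J$, the slot of *age* $j$ is the interval $[t-j\Delta,\,t-(j-1)\Delta)$. Define
$$z_{ij}:=\sum_{k:\ T_{ik}\text{ in slot }j}B_{ik}\,e^{-\lambda_i(T_{ik}-t+j\Delta)}.$$
These variables are independent. With $\rho_i:=e^{-\lambda_i\Delta}$ we have, as in [7],
$$\mathbb E\,e^{-xz_{ij}}=\exp\Big(-\int_0^{\lambda_i\Delta}\frac{xe^{-v}}{1+xe^{-v}}\,dv\Big)=\rho_i+\frac{1-\rho_i}{1+x}.$$
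So $z$ is marked, and $z_{ij}=0$ with probability $\rho_i$.

In the *slotted network*, $z_{ij}w_i$ is injected at the start of slot $j$. The contents $\tilde Y$ are read at the grid points, just before the injections. In particular,
$$\tilde Y(t)=\Phi z:=\sum_{i,j}z_{ij}\,\phi_i(j\Delta).$$
Let $\tilde p$ and $\tilde p^{\rm hit}$ be the slotted versions of $p(a)$ and $p^{\rm hit}(a)$. By Appendix A, both have relative error at most $\varepsilon\le1/2$ for a $J$ that is polynomial in $N$ and $1/\varepsilon$.

To apply Proposition 2 we must lead a cycle through the slots. This requires a bound on how fast the responses can increase, in addition to (10). We obtain it by raising them slightly. Put
$$\hat\phi_{i\ell}:=\phi_{i\ell}+N^{-11},\qquad\kappa:=\tfrac12\big(\min_i\lambda_it-\log(2m)\big),$$
and define $\hat\Phi$ accordingly.

By (9), $G(u):=e^{ru}\hat\phi_{i\ell}(u)$ is a power series with nonnegative coefficients. Hence $\log G(e^v)$ is convex in $v$. For $0<u\le t$ this gives, using (1),
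$$0\le\frac{uG'(u)}{G(u)}\le\frac{\log G(\beta t)-\log G(t)}{\log\beta}\le\frac{\beta rt+13\log N}{\log\beta}\le\kappa.$$
Thus $-r\le(\log\hat\phi_{i\ell})'(u)\le\kappa/u$. Condition (1) also implies $\lambda_i\ge2r$. Consequently $\log\hat\phi_{i\ell}$ is $(\lambda_i/2)$-Lipschitz on $[2\kappa/\lambda_i,\,t]$.

For stream $i$, let $C_i$ be the set of ages $j$ with $j\Delta\ge2\kappa/\lambda_i$. It contains $J$. We define $\pi$ as follows.

- On $C_i$, $\pi$ runs upwards through the even ages and returns through the odd ones. This is a cycle with $|\pi(j)-j|\le2$.
- Outside $C_i$, $\pi(j):=j+1$.

In both cases $\hat\phi_{i\ell}(\pi(j)\Delta)\ge\rho_i\,\hat\phi_{i\ell}(j\Delta)$. So the rows of $\hat\Phi$ lie in the product of the cones of Section 2.3. The probability that $z_i$ vanishes on $C_i$ is
$$\rho_{C_i}\le e^{2\kappa-\lambda_it}\le\frac1{2m}.\tag{11}$$

Let $\hat z$ be distributed as $z$ conditioned on none of the $m$ cycles being empty. Propositions 2 and 3 apply to
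$$\hat p:=\mathbb P(\hat\Phi\hat z\ge a).$$
For each stream $c\ge e^{-N^2}$ and $1-\rho_{C_i}\ge1/2$, so $\log\|A\|$ is polynomial in $N$ and $J$.

### 3.3 Efficiency properties of the procedure

It remains to undo the raising and the conditioning. Starting from $\hat z$, erase the entries of stream $i$ on $C_i$ with probability $\rho_{C_i}$, independently for each $i$. The result has the law of $z$. In this coupling $z\le\hat z$, so $\Phi z\ge a$ implies $\hat\Phi\hat z\ge a$. In particular, $\hat p\ge\tilde p\ge e^{-N}/2$.

We next bound $\hat p$ from above. By (11), $\hat p\le2\,\mathbb P(\hat\Phi z\ge a)$. Since $\mathbb E\,e^{\Sigma(z)/2}\le\exp(\sum_i\lambda_it)\le e^{N^3}$, we have $\mathbb P(\Sigma(z)>3N^3)\le e^{-N}$.

If $\Sigma(z)\le3N^3$ and $\hat\Phi z\ge a$, then $\Phi z\ge(1-3N^{-7})a$. Apply (3) with $\theta=(1-3N^{-7})^{-1}$, for which $3N^3(\theta-1)\le1$. This yields
$$\hat p\le2\big(e\,\tilde p+e^{-N}\big)\le10\,\tilde p.\tag{12}$$

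For the fixed-time probability, put $V:=1_{\{\Phi z\ge a\}}$, so that $\mathbb E\,V=\tilde p$.

For the hitting probability, consider for each $k=1,\dots,J$ the slotted network that is fed only by the slots of ages $k,\dots,1$. Let $V$ count those $k$ for which this network reaches $a$ for the first time at the final grid point. As the slots are i.i.d., the $k$-th event has the same probability as a first hit at time $k\Delta$. Hence $\mathbb E\,V=\tilde p^{\rm hit}\ge\tilde p$.

In both cases $0\le V\le J$, and $V$ vanishes unless $\Phi z\ge a$. Therefore
$$\mathbb E\,V=\hat p\cdot\mathbb E\big(V\mid\hat\Phi\hat z\ge a\big).$$
Proposition 3 estimates the first factor and supplies samples for the second. By (12) the second factor is at least $1/10$. By Chebyshev's inequality, $O(J/\varepsilon^2)$ samples suffice, each drawn to a total variation error that is small compared with the reciprocal of their number. We have proved our first main result.

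**Theorem 1.** *For initially empty networks with independent Poisson streams and exponential jobs that satisfy (1), both $p(a)$ and $p^{\rm hit}(a)$ admit a polynomial scheme.*

**Remark 1.** If rates and levels are multiplied by $n$, as in [2], an instance of size $N$ becomes one of size $nN$. Condition (1) holds once $n\min_i\lambda_it$ exceeds an absolute constant times $rt+\log(nN)$. The cost is then bounded by a fixed power of $nN/\varepsilon$, however many nodes are binding.

If $rt$ is bounded and $N$ is polynomial in $m$, the choice $\beta=\log m$ makes the right-hand side of (1) equal to $(1+o(1))\log m$.

## 4 Multi-node systems under Markov modulation

### 4.1 Preliminaries

We now let $R$ be invertible and consider the stationary network. Stream $i$ is a stationary renewal process on $\mathbb R$. Its interarrival distribution is a finite mixture of exponentials with smallest rate $\gamma_i$. The size $N$ must now also bound the number of these rates, their values, and the row sums of $R^{-1}$. These row sums are the mean sojourn times in the network, so $r\ge1/N$.

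This class contains the following modulated streams. Let a stream have its own stationary, irreducible and reversible background chain with generator $Q$. Let jobs arrive at rate $\lambda$ while this chain is in state $1$, and not otherwise. The arrivals form a renewal process with interarrival density $\lambda\,(e^{(Q-\lambda e_1e_1^{\rm T})x})_{11}$. By the spectral theorem this is a mixture of exponentials.

For an on-off stream [13] that switches on at rate $q_0$ and off at rate $q_1$, the smallest rate $\gamma$ is the smaller root of
$$x^2-(\lambda+q_0+q_1)x+\lambda q_0=0.$$
If $\lambda$ and $Q$ are both multiplied by $n$, then (2) holds for large $n$. If only $\lambda$ is, then $\gamma\to q_0$, and (2) holds for large $n$ provided that $q_0>r$.

In the rest of this section we assume (2).

### 4.2 Tail probabilities, convex representation

Let $\Delta:=t/J$ and $\rho:=e^{-r\Delta}$. Fix a stream, with generic interarrival time $\tau$, and put
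$$f_k:=\mathbb P(\lceil\tau/\Delta\rceil=k),\qquad\bar f_k:=\sum_{l\ge k}f_l,\qquad\mu:=\sum_{k\ge1}\bar f_k.$$
Condition (2) gives $f_{k+1}\le\rho f_k$. Summing,
$$\bar f_{k+1}\le\rho\bar f_k,\qquad\bar f_{k+1}\le\frac{\rho}{1-\rho}f_k,\qquad\sum_{l>k}\bar f_l\le\frac{\rho}{1-\rho}\bar f_k.\tag{13}$$
All rates are at most $N$, so $1/\mu\le1-e^{-N\Delta}\le(N/r)(1-\rho)\le N^2(1-\rho)$.

We replace the stream by the stationary renewal process on $\Delta\mathbb Z$ with gap distribution $(f_k)$. We keep its jobs at the times $j\Delta$ with $-J'<j<J$. At time $-J'\Delta$ we add a *fictitious job*, whose direction is $N^2w_i$ instead of $w_i$. Let $\tilde Y(s)$, $s\in[0,t]$, be the content of the network fed in this way.

The occupied slots form a chain as in Section 2.2, running from $-J'$ to $J$. For $-J'<j<J$, and with $k<J$ any later slot, its transition probabilities are
$$q_{jk}=f_{k-j},\qquad q_{jJ}=\bar f_{J-j},\qquad q_{-J',k}=\frac{\bar f_{k+J'}}\mu,\qquad q_{-J',J}=\frac1\mu\sum_{l\ge J+J'}\bar f_l.$$

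By (13), condition (4) holds with factor $N^2\rho$ between the first two slots, and with factor $\rho$ between all later ones. By (10), the coefficients of every $\tilde Y_\ell(s)$ lie in the corresponding cone. This is why the fictitious job was enlarged by $N^2$. Propositions 1 and 3 therefore apply to $\tilde X:=(\tilde Y(s_1),\dots,\tilde Y(s_k))$, for any $s_1,\dots,s_k\in[0,t]$.

By Appendix A, $\tilde X$ converges in distribution to $X:=(Y(s_1),\dots,Y(s_k))$ along a suitable sequence of grids. For level vectors $a,b$, for $0<\theta<1$ and for $\delta>0$, the portmanteau theorem gives
$$\begin{aligned}\mathbb P\big(X\ge\theta a+(1-\theta)b-\delta\mathbf 1\big)&\ge\limsup\ \mathbb P(\tilde X\ge a-\delta\mathbf 1)^\theta\,\mathbb P(\tilde X\ge b-\delta\mathbf 1)^{1-\theta}\\&\ge\mathbb P(X\ge a)^\theta\,\mathbb P(X\ge b)^{1-\theta}.\end{aligned}$$
Letting $\delta\downarrow0$ shows that the joint tail of $X$ is log-concave. By stationarity, the restriction to epochs in $[0,t]$ is immaterial.

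### 4.3 Efficiency properties of the procedure

Let $E_k:=\{\tilde Y(k\Delta)\ge a\}$ for $k=0,\dots,J$. By Appendix A we can choose $J$ and $J'$ polynomial in $N$ and $1/\varepsilon$ such that:

- $\mathbb P(E_J)$ and $\mathbb P(\bigcup_kE_k)$ approximate $p(a)$ and $p^{\rm hit}(a)$ with relative error at most $\varepsilon$;
- $\mathbb P(E_k)\ge e^{-N}/2$ for all $k$.

Proposition 3, in which now $\|A\|=1$, estimates each $\mathbb P(E_k)$ and samples the input given $E_k$. This settles $p(a)$. For the union we write, following [10],
$$\mathbb P\Big(\bigcup_kE_k\Big)=\sum_{k=0}^J\mathbb P(E_k)\ \mathbb P\Big(\bigcap_{l<k}E_l^{\rm c}\ \Big|\ E_k\Big).$$
Each $\mathbb P(E_k)$ is at most the left-hand side. It therefore suffices to estimate the conditional probabilities with additive error $\varepsilon/(J+1)$, which takes polynomially many samples. This completes the proof of our second main result.

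**Theorem 2.** *Consider a stationary network with independent hyperexponential renewal streams and exponential jobs that satisfies (2).*

*(i) For any epochs $s_1,\dots,s_k$, the probability $\mathbb P(Y(s_1)\ge a^{(1)},\dots,Y(s_k)\ge a^{(k)})$ is log-concave in $(a^{(1)},\dots,a^{(k)})$.*

*(ii) Both $p(a)$ and $p^{\rm hit}(a)$ admit a polynomial scheme.*

## 5 Sharpness of the thresholds

We call a probability *NP-hard to approximate* if estimating it within a factor $2$, in randomized time polynomial in $N$, would solve 3-SAT in randomized polynomial time. The reductions use rational data only, so they are also valid in the bit model.

Throughout, we consider a formula with $k$ variables and three distinct literals per clause, with $k$ large. We use one observation twice. Suppose that the literals $g$ carry numbers $x_g\ge0$ that sum to at least $1$ over every clause. Then
$$\text{if the formula is unsatisfiable, some literal $g$ has }\min\{x_g,x_{\bar g}\}\ge\tfrac13.\tag{14}$$
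Otherwise we could make all literals with $x_g\ge1/3$ true, which satisfies every clause.

### 5.1 Overflow at a given time

Give each literal a group of $s$ streams, all with the same arrival law. All nodes drain at rate $r$, and there is no routing. The nodes are as follows.

- For each variable and each choice of one stream from each of its two groups, there is a node fed by these two streams.
- For each clause and each choice of one stream from each of its three groups, there is a node fed by these three streams.

The vectors $w_i$ have entries $0$ and $1$, and all levels equal a number $a$.

The contributions $X_i:=\sum_{l:T_{il}\le t}B_{il}e^{-r(t-T_{il})}$ are i.i.d. Let $Z_g$ be their minimum over the group of literal $g$. Joint overflow occurs if and only if the $Z_g$ sum to at least $a$ over every pair $\{g,\bar g\}$ and over every clause.

Put $H(x):=-\log\mathbb P(X_i\ge x)$ and $h:=sH(a)$. Below we choose the parameters such that, for a constant $\alpha\in[0,1)$,
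$$h\asymp k^2,\qquad sH(x)=h\,(x/a)^\alpha+O(1)\quad\text{uniformly in }0<x\le a.\tag{15}$$

We always have $p\ge e^{-2kh}$, so $\log(1/p)$ is polynomial in $k$. If the formula is satisfiable, it suffices that $Z_g\ge a$ for the $k$ true literals. Hence $p\ge e^{-kh}$.

Now let the formula be unsatisfiable, and suppose that overflow occurs. Put $x_g:=\min\{Z_g/a,1\}$, and read $0^0$ as $0$. Every pair satisfies $x_g^\alpha+x_{\bar g}^\alpha\ge1$. For the pair in (14), monotonicity and concavity give
$$x_g^\alpha+x_{\bar g}^\alpha\ge(1/3)^\alpha+(2/3)^\alpha=:1+\delta_0>1.$$
By (15), $\sum_gsH(Z_g)\ge(k+\delta_0)h-O(k)$.

Since $\mathbb P(Z_g\ge x)=e^{-sH(x)}$, each of the $2k$ independent variables $sH(Z_g)$ is stochastically dominated by a standard exponential. The Chernoff bound with parameter $1-k^{-2}$ yields
$$p\le\exp\big(-(k+\delta_0)h+O(k\log k)\big).$$
An estimate of $p$ within a factor $2$ thus decides satisfiability, provided that $h$ is known up to $O(1)$. It remains to arrange (15).

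*Stationary networks.* Fix an interarrival distribution whose smallest rate is $\gamma<r$, and put $t=1$ and $\alpha:=\gamma/r$. We have $X_i=e^{-rU}W$, where $U$ is the age of the last job. The variable $W$ is independent of $U$ and at least as large as that job, so it has negative moments of all orders below $1$.

The age $U$ is hyperexponential with the same rates $\gamma^{(j)}$ and some weights $b_j>0$. Therefore
$$\mathbb P(X_i<x)=\sum_jb_j\,\mathbb E\min\big\{1,(x/W)^{\gamma^{(j)}/r}\big\}.$$
Choose $\alpha'\in(\alpha,1)$ with $\alpha'\le2\alpha$, and with $\alpha'\le\gamma^{(j)}/r$ for all rates other than $\gamma$. Then, for a constant $c_0>0$,
$$H(x)=c_0x^\alpha+O(x^{\alpha'})\qquad(x\downarrow0).$$
In particular $H$ is not convex, so the tail of a single node is not log-concave.

Take an integer $b\ge2/(\alpha'-\alpha)$, and put $a:=k^{-b}$ and $s:=\lceil k^2a^{-\alpha}\rceil$. Then (15) holds, and the size is polynomial in $k$. We obtain $h$ up to $O(1)$ by running the assumed algorithm on $s$ isolated nodes.

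*Empty networks.* Fix $\delta\in(0,1)$ and take
$$r=t=1,\qquad\lambda:=\lceil(3/\delta)\log k\rceil,\qquad s:=\lceil k^2e^\lambda\rceil,\qquad a:=1/s.$$
For $x>0$ we have $e^{-\lambda}\le\mathbb P(X_i<x)\le e^{-\lambda}+ex$. Hence $sH(x)=k^2+O(1)$ on $(0,a]$, which is (15) with $\alpha=0$.

There are $m=2ks$ streams, so $\log m=\lambda+3\log k+O(1)$. Thus $\lambda\ge(1-\delta)\log m$ for large $k$. As $L\le2m^3$, we may take $N=m^4$. We have shown the following.

**Theorem 3.** *(i) Fix $r$ and a hyperexponential interarrival distribution with smallest rate $\gamma<r$, all parameters being rational. The stationary tail of a single node with drain rate $r$ is not log-concave. For stationary networks with these streams and this drain rate, $p(a)$ is NP-hard to approximate.*

*(ii) Fix $\delta\in(0,1)$. For initially empty networks with $r=t=1$, $N=m^4$ and Poisson rates $\lambda_i\ge(1-\delta)\log m$, the probability $p(a)$ is NP-hard to approximate.*

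### 5.2 Overflow at different times

We now use one Poisson stream of rate $k$ per literal. The network starts empty, all drain rates are $1$, and $t=5$. The following nodes have level $b:=k^5$.

- For each clause, a node fed directly by its three streams.
- For each variable, with literals $g$ and $\bar g$, a *first node* fed directly by both streams.
- For each variable, a *second node* fed directly by $g$, and by $\bar g$ through a line of four auxiliary nodes with level $0$.

A direct feed has response $\phi(u)=e^{-u}$. The line has response $\chi(u)=c_1u^4e^{-u}/24$, which peaks at $u=4$. We choose the rational weight $c_1$ such that $1-k^{-2}\le\chi(4)\le1$.

The event defining $p(a)$ occurs if every stream brings a job of size at least $eb$ during $[4,5]$. The size is therefore polynomial in $k$, and (1) holds for large $k$.

If the formula is satisfiable, it suffices that each true literal brings a job of size at least $b/(1-k^{-2})$ during $[0,1]$. Hence
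$$\log p^{\rm sep}\ge-b\,(k+3/k).$$

For the converse, suppose that all levels are reached. Let $bx_g$ be the sum of the job sizes of stream $g$ in $[0,5]$. The $x_g$ sum to at least $1$ over every clause and over every pair $\{g,\bar g\}$.

Fix a variable, and let $s_1$ and $s_2$ be times at which its first and second node reach $b$. Add these two contents. A unit job arriving at time $u$ contributes
$$\phi(s_1-u)+\phi(s_2-u)\quad\text{for stream }g,\qquad\phi(s_1-u)+\chi(s_2-u)\quad\text{for stream }\bar g.$$
Both expressions are at most $2$. Moreover, $\phi\le1/2$ outside $[0,1)$, and $\chi\le e^2/16<1/2$ on $(-\infty,2]$.

If $|s_1-s_2|\ge1$, the first expression is thus at most $3/2$ for all $u$. Otherwise the second one is. In both cases
$$2\le2(x_g+x_{\bar g})-\tfrac12\min\{x_g,x_{\bar g}\}.$$
For an unsatisfiable formula, (14) now gives $\sum_gx_g\ge k+1/12$.

The total input is compound Poisson with $10k^2$ jobs on average. The Chernoff bound with parameter $1-k^{-2}$ yields
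$$\log p^{\rm sep}\le-b\,(k+\tfrac1{12})(1-k^{-2})+10k^4\le-b\,(k+\tfrac1{12}-\tfrac{12}k).$$
For large $k$ the two cases are far apart, which gives our last result.

**Theorem 4.** *The probability $p^{\rm sep}(a)$ is NP-hard to approximate, even for initially empty feedforward networks with Poisson streams, exponential jobs, unit drain rates and $t=5$ that satisfy (1).*

## 6 Discussion and concluding remarks

For exponential jobs, and under (1) or (2), the exponential dependence on the number of nodes found with twisting can be removed. The two path probabilities proposed in [2] behave differently. Under (1), simultaneous overflow before $t$ remains tractable, whereas overflow at separate times does not.

The schemes are not unbiased, and their polynomial bounds have high degree. We have not tuned or implemented them.

Three extensions remain open:

- General light-tailed job sizes. Both representations use the exponential distribution in an essential way.
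- Modulated streams in a network that starts empty.
- A background process that is shared by several streams, or that affects the routing.

## References

1. J. Blom, K. De Turck, M. Mandjes. Refined large deviations asymptotics for Markov-modulated infinite-server systems. arXiv:1608.04250.
2. O. Boxma, E. Cahen, D. Koops, M. Mandjes. Linear stochastic fluid networks: rare-event simulation and Markov modulation. arXiv:1705.10273.
3. A. Budhiraja, P. Nyquist. Large deviations for multidimensional state-dependent shot-noise processes. *J. Appl. Probab.* 52 (2015).
4. M. Chernick, D. Daley, R. Littlejohn. A time-reversibility relationship between two Markov chains with exponential stationary distributions. *J. Appl. Probab.* 25 (1988).
5. R. Cottle, A. Veinott. Polyhedral sets having a least element. *Math. Program.* 3 (1972).
6. M. Dyer, A. Frieze, R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *J. ACM* 38 (1991).
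7. D. Gaver, P. Lewis. First-order autoregressive gamma sequences and point processes. *Adv. Appl. Probab.* 12 (1980).
8. D. Ge, X. Jiang, Y. Ye. A note on the complexity of $L_p$ minimization. *Math. Program.* 129 (2011).
9. R. Karim, R. Laeven, M. Mandjes. Compound multivariate Hawkes processes: large deviations and rare event simulation. arXiv:2211.16848.
10. R. Karp, M. Luby, N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *J. Algorithms* 10 (1989).
11. O. Kella, W. Whitt. Linear stochastic fluid networks. *J. Appl. Probab.* 36 (1999).
12. Y. Kook, S. Vempala. Sampling and integration of logconcave functions by algorithmic diffusion. arXiv:2411.13462.
13. A. Kuczura. The interrupted Poisson process as an overflow process. *Bell Syst. Tech. J.* 52 (1973).
14. L. Lovász, S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *Proc. FOCS* (2006).
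15. S. Popov, A. Teixeira. Soft local times and decoupling of random interlacements. *J. Eur. Math. Soc.* 17 (2015).
16. A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34 (1973).
17. L. Tavares. An exponential Markovian stationary process. *J. Appl. Probab.* 17 (1980).

## Appendix A

We prove the discretization claims of Sections 3 and 4. Let $\mathscr T$ be $\{t\}$ or $[0,t]$, and define
$$\Gamma:=\max_{s\in\mathscr T}\ \min_{\ell:\,a_\ell>0}Y_\ell(s)/a_\ell.$$
The maximum exists because $Y$ is right-continuous and only jumps upwards. Define $\tilde\Gamma$ in the same way from $\tilde Y$ and the grid points in $\mathscr T$. The target probability is $P:=\mathbb P(\Gamma\ge1)\ge e^{-N}$.

Let $\varepsilon\le1/10$, and let $z$ be the marked input of the slotted network. Below we construct a number $M\ge1$ and an event $\mathscr G$ such that
$$\mathbb P(\mathscr G^{\rm c})\le\varepsilon e^{-N},\qquad\text{and on }\mathscr G:\quad\Sigma(z)\le M,\quad|\Gamma-\tilde\Gamma|\le\eta:=\frac\varepsilon{3M}.\tag{16}$$

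This suffices. Put $P_\pm:=\mathbb P(\tilde\Gamma\ge1\pm\eta)$. By (16), $P_+\le(1+\varepsilon)P$ and $P_-\ge(1-\varepsilon)P$. Since $\tilde\Gamma$ is homogeneous in $z$, inequality (3) with $\theta=(1+\eta)/(1-\eta)\le1+3\eta$ gives $P_-\le e^\varepsilon P_++\varepsilon P$. As $P_+\le\mathbb P(\tilde\Gamma\ge1)\le P_-$, we obtain
$$\big|\mathbb P(\tilde\Gamma\ge1)-P\big|\le4\varepsilon P.\tag{17}$$
The claims follow upon dividing $\varepsilon$ by a constant.

**Empty networks.** Let $\Lambda$ be the sum of all job sizes $B_{ik}$ in $[0,t]$. Then $\Sigma(z)\le\Lambda$ and $\mathbb E\,e^{\Lambda/2}\le e^{N^3}$. Take
$$M:=2\big(N^3+N+\log(1/\varepsilon)\big),\qquad\mathscr G:=\{\Lambda\le M\}.$$

Each job is moved back by at most $\Delta$ and multiplied by a factor between $1-N\Delta$ and $1$. At the grid points we thus have $|\tilde Y_\ell-Y_\ell|\le2N^2\Delta\Lambda$. By (10), restricting $\Gamma$ to the grid lowers it by at most $r\Delta\Gamma\le N^3\Delta\Lambda$. So $|\Gamma-\tilde\Gamma|\le3N^3M\Delta$ on $\mathscr G$, and (16) holds if $\Delta\le\eta/(3N^3M)$.

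**Stationary networks.** Follow each stream backwards from $t$, and round every gap up to a multiple of $\Delta$. This includes the gap between $t$ and the last arrival.

The rounded stream differs in law from the one in Section 4.2 only through this first gap. The two probabilities that it equals $k\Delta$ are proportional to
$$\int_{(k-1)\Delta}^{k\Delta}\mathbb P(\tau>x)\,dx\qquad\text{and}\qquad\Delta\,\mathbb P(\tau>(k-1)\Delta),$$
respectively. The hazard rate of $\tau$ is at most $N$. For all streams together, the likelihood ratio therefore lies between $e^{-N^2\Delta}$ and $e^{N^2\Delta}$. For the $\Delta$ chosen below this only changes the constant $4$ in (17) into $5$. So we may work with the rounded streams.

Put $t_0:=J'\Delta\ge2$. Let $\Lambda$ be the number of jobs in $[-t_0,t]$, plus the sum of their sizes, plus the exponential marks of the $m$ fictitious jobs. Each stream is dominated by a Poisson process of rate $N$, so $\mathbb E\,e^{\Lambda/2}\le2^Ne^{3N^2(t+t_0)}$. Hence $\mathbb P(\Lambda>M)\le\varepsilon e^{-N}/2$ for
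$$M:=6N^2(t+t_0)+4N+2\log(2/\varepsilon).$$

Let $W$ be the total fluid present at time $0$ that stems from fictitious jobs, or from true jobs that arrived by time $1-t_0$. Mean sojourn times are at most $N$. By Markov's inequality, at least half of any amount of fluid leaves the network within time $2N$. So $\Sigma(\phi_i(u))\le2Ne^{-u/(3N)}$, and
$$\mathbb E\,W\le8N^4e^{-(t_0-1)/(3N)}.$$
Take $t_0$ to be a sufficiently large constant times $N(N+\log(1/\varepsilon))$, rounded to the grid. Then $\mathbb P(NW>\eta/2)\le\varepsilon e^{-N}/2$. We choose
$$\mathscr G:=\{\Lambda\le M,\ NW\le\eta/2\},\qquad\Delta\le\frac\eta{4N^3M^2}.$$

On $\mathscr G$, rounding moves each job in $[-t_0,t]$ back by at most $M\Delta\le1$. The discarded and the fictitious jobs therefore contribute at most $W$ to any node during $[0,t]$. For the retained jobs we compare in both directions.

- Given $s\in\mathscr T$, let $s'\in\mathscr T$ be the first grid point with $s'\ge s$. A retained job that has arrived by $s$ has, after rounding, arrived by $s'$. Its two ages differ by at most $2M\Delta$. Hence $\tilde Y_\ell(s')\ge Y_\ell(s)-2N^2M^2\Delta-W$.
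- Given a grid point $s'\in\mathscr T$, let $s:=\min\{s'+M\Delta,t\}\in\mathscr T$. A retained job that has arrived by $s'$ after rounding has actually arrived by $s$. Its two ages differ by at most $M\Delta$. Hence $Y_\ell(s)\ge\tilde Y_\ell(s')-N^2M^2\Delta-W$.

Thus $|\Gamma-\tilde\Gamma|\le2N^3M^2\Delta+NW\le\eta$ on $\mathscr G$, which is (16). Both $J$ and $J'$ can be taken polynomial in $N$ and $1/\varepsilon$.

The lower bound in (17) uses only the first comparison, which also holds for $\mathscr T=\{k\Delta\}$. By stationarity, this gives $\mathbb P(E_k)\ge e^{-N}/2$ for every $k$.

Finally, fix $s_1,\dots,s_k\in[0,t]$. Almost surely none of them is an arrival epoch. For bounded $t_0$ the displacements of the retained jobs vanish as $\Delta\downarrow0$, and $\mathbb E\,W\to0$ as $t_0\to\infty$. A diagonal sequence of grids gives the convergence in distribution used in Section 4.2.
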